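# A short proof of the approximation schemes for min–max (regret) problems with a constant number of scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aissi, Bazgan and Vanderpooten proved that, for a constant number of scenarios and non-negative integer coefficients, the min–max and min–max regret versions of shortest path and spanning tree, and the max–min version of knapsack, admit fully polynomial-time approximation schemes. This paper derives all five schemes from one elementary rounding argument. The regret of a spanning tree is a non-negative integer combination of the gaps between consecutive edge costs, and the regret of a path is a sum of non-negative reduced costs. Once these quantities are rounded in place of the costs, regret needs no special treatment. The schemes are deterministic, and their running times are not optimized.

*Keywords:* Min–max; Min–max regret; fptas; Minimum spanning tree; Shortest path; Knapsack

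## 1. Introduction

When the coefficients of a combinatorial problem are uncertain, one may list several scenarios and ask for a solution that does well in all of them. The min–max criterion judges a solution by its worst value. The min–max regret criterion judges it by its largest distance from the optimum of a scenario. Both usually lead to NP-hard problems, even with two scenarios (see Kouvelis and Yu [9]).

The main result of Aissi, Bazgan and Vanderpooten [1, Corollaries 1 and 2, Theorem 5] is that, for a constant number of scenarios, the five problems of Table 1 have a fully polynomial-time approximation scheme (fptas). Their proof has three parts:

- The min–max and max–min versions follow from multi-objective schemes [7,12].
- Min–max regret shortest path is treated by a dynamic program with trimmed states, and an induction controls the error.
- Min–max regret spanning tree is reduced to a problem with negative coefficients. The gap method of [12] is then adapted to this problem, using a determinant computed up to a prescribed degree [10].

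The same authors later gave a general scaling scheme [2]. It requires lower and upper bounds on the optimum within a polynomial ratio. It also requires an exact algorithm whose running time is polynomial in the upper bound, however large the coefficients are. This is a real demand for min–max regret spanning tree, because a tree of small regret may use very expensive edges.

In this paper we remove this difficulty by changing the numbers that are rounded. We write each regret as a combination of non-negative terms with small integer multiplicities. A solution of small regret involves no large term, so large terms can be capped. One rounding argument then covers all five problems. It uses no preliminary approximation of the optimum, no gap problem, no trimming, no negative coefficients and no truncated determinant. The only outside results needed are the matrix-tree theorem and the polynomial-time computation of integer determinants and shortest paths. The running times are larger than those of [1,2]. The non-approximability results of [1] are a separate matter and are not considered here.

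**Table 1.** The five problems, and the numbers that are rounded for each

| | Min–max (max–min) | Min–max regret |
|---|---|---|
| Spanning tree (Theorem 2) | edge costs | gaps between sorted costs |
| Shortest path (Theorem 3) | arc costs | reduced costs |
| Knapsack (Theorem 4) | item values | – |

The ingredients are classical. Scaling goes back to Ibarra and Kim [8]. Capping scaled coefficients and packing several objectives into one exact problem is the technique of Papadimitriou and Yannakakis [12] (see also [11]). Barahona and Pulleyblank [3] used determinants to find trees of a given weight. The expansion of a tree's cost along the sorted edges comes from Edmonds' analysis of the greedy algorithm [5]. Reduced costs are standard [6], and they also appear as the increments of the dynamic program in [1]. Our contribution is to round the coefficients of these expansions, in particular the gaps, a step that we have not found in earlier work on regret.

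Section 2 fixes the notation. Section 3 proves the rounding theorem and applies it to each problem.

## 2. Preliminaries

### 2.1. Min–max, min–max regret versions

An instance $I$ has $m\ge1$ elements (edges, arcs or items) and a non-empty set $X\subset\mathbb N^m$ of feasible solutions, each with $\sum_i x_i\le m$. Solutions are 0–1 vectors, except in Section 3.3, where walks are allowed. We write $x(A)=\sum_{i\in A}x_i$ for $A\subseteq\{1,\dots,m\}$.

There are $k$ scenarios $c^1,\dots,c^k\in\mathbb N^m$, where $k$ is a constant. The value of $x$ in scenario $s$ is $\mathrm{val}(x,s)=c^s\cdot x$. For a minimization problem $\mathscr P$, the *regret* of $x$ is
$$R(x,s)=\mathrm{val}(x,s)-\mathrm{val}^*_s,\qquad\text{where } \mathrm{val}^*_s=\min_{y\in X}\mathrm{val}(y,s).$$
Min–Max $\mathscr P$ minimizes $\max_s\mathrm{val}(x,s)$ over $X$, and Min–Max Regret $\mathscr P$ minimizes $\max_sR(x,s)$. For a maximization problem $\mathscr P$, Max–Min $\mathscr P$ maximizes $\min_s\mathrm{val}(x,s)$.

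### 2.2. Approximation and exact enumeration

An *fptas* takes $I$ and $\varepsilon\in(0,1]$ and runs in time polynomial in the size $|I|$ and in $1/\varepsilon$. It returns a solution with objective value at most $(1+\varepsilon)\,\mathrm{opt}(I)$ when minimizing, and at least $\mathrm{opt}(I)/(1+\varepsilon)$ when maximizing.

An *enumeration algorithm* takes $I$ and $w\in\mathbb N^m$. For every number $t\in\{w\cdot x:x\in X\}$, it returns a solution $y\in X$ with $w\cdot y=t$. Its running time must be polynomial in $|I|$ and $W=\max_iw_i$. Note that $0\le t\le mW$.

### 2.3. Decompositions

A *decomposition* of a function $f:X\to\mathbb N$ consists of numbers $a_j,b_j\in\mathbb N$ and sets $A_j\subseteq\{1,\dots,m\}$, for $j=1,\dots,m$, such that for all $x\in X$
$$f(x)=\sum_{j=1}^m a_jz_j(x),\qquad\text{where } z_j(x)=x(A_j)-b_j\ge0 .$$
The *multiplicities* $z_j(x)$ are integers, and their sum is at most $m^2$.

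A linear function with coefficients in $\mathbb N$, such as $\mathrm{val}(\cdot,s)$, has the trivial decomposition with $A_j=\{j\}$ and $b_j=0$.

## 3. Constant number of scenarios

### 3.1. General results

**Theorem 1.** *Let $k$ be constant, and consider a problem with an enumeration algorithm. Given an instance, decompositions of $f_1,\dots,f_k$, and $\varepsilon\in(0,1]$, one can compute, in time polynomial in the input size and $1/\varepsilon$, a set $F\subseteq X$ with the following property. For every $x\in X$ there is $y\in F$ such that*
$$|f_s(y)-f_s(x)|\le\varepsilon f_s(x),\qquad s=1,\dots,k.$$

**Proof.** Write $f_s=\sum_ja^s_jz^s_j$, and let $\alpha=\max_{j,s}a^s_j$. Set
$$N=m^2,\qquad M=\lceil 2N/\varepsilon\rceil,\qquad B=NM+1 .$$

*Algorithm.* For each $k$-tuple $(\delta_1,\dots,\delta_k)$ of powers of two between $1$ and $\alpha+1$, define
$$\bar a^s_j=\min\{\lfloor a^s_j/\delta_s\rfloor,\,M\},\qquad \bar f_s(x)=\sum_j\bar a^s_jz^s_j(x).$$
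Since $0\le\bar f_s(x)<B$, the numbers $\bar f_s(x)$ are the base-$B$ digits of $\sum_sB^{s-1}\bar f_s(x)$. Up to an additive constant, this sum equals $w\cdot x$, where
$$w_i=\sum_sB^{s-1}\sum_{j:\,i\in A^s_j}\bar a^s_j<B^k .$$
Run the enumeration algorithm on $w$ and add its output to $F$. Then, for every $x\in X$, the set $F$ contains a solution $y$ with $\bar f_s(y)=\bar f_s(x)$ for all $s$. There are at most $(1+\log_2(\alpha+1))^k$ tuples, and $B^k=O((m^4/\varepsilon)^k)$, so the total time is polynomial.

*Error.* Fix $x\in X$. For each $s$, let $\delta_s$ be the largest of $1,2,4,\dots$ such that
$$N(\delta_s-1)\le\varepsilon f_s(x).\tag{1}$$
Since $f_s(x)\le N\alpha$, we have $\delta_s\le\alpha+1$, so the algorithm tries this tuple. Let $y\in F$ be a solution with $\bar f_s(y)=\bar f_s(x)$ for all $s$, for this tuple. The maximality of $\delta_s$ gives $\varepsilon f_s(x)<2N\delta_s$. Hence
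$$\bar f_s(y)=\bar f_s(x)\le f_s(x)/\delta_s<M .$$

Let $u\in\{x,y\}$. If $z^s_j(u)>0$, then $\bar a^s_j\le\bar f_s(u)<M$. Thus this coefficient was not capped, and $0\le a^s_j-\delta_s\bar a^s_j\le\delta_s-1$. Multiplying by $z^s_j(u)$ and summing over $j$ gives
$$0\le f_s(u)-\delta_s\bar f_s(u)\le N(\delta_s-1).$$
Therefore $f_s(x)$ and $f_s(y)$ lie in a common interval of length $N(\delta_s-1)$, and (1) completes the proof. □

**Corollary 1.** *Under the assumptions of Theorem 1, minimizing $\max_sf_s(x)$ and maximizing $\min_sf_s(x)$ over $X$ both have an fptas.*

**Proof.** Compute $F$ with accuracy $\varepsilon/2$ and return its best member. Apply Theorem 1 to an optimal $x$. The result is at most $(1+\varepsilon/2)\,\mathrm{opt}$ in the first case, and at least $(1-\varepsilon/2)\,\mathrm{opt}\ge\mathrm{opt}/(1+\varepsilon)$ in the second. □

It remains to give an enumeration algorithm for each problem and to decompose the two regrets.

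### 3.2. Min–max (regret) spanning tree

Let $G=(V,E)$ be a connected loopless graph with $n\ge2$ vertices and $m$ edges. We use the matrix-tree theorem (see, e.g., [13]): if the edges of a graph have weights $\lambda_i$, then its weighted Laplacian, with the first row and column removed, has determinant $\sum_T\prod_{i\in T}\lambda_i$, where $T$ ranges over the spanning trees. The determinant of an integer matrix can be computed in time polynomial in its binary size [4].

**Theorem 2.** *For a constant number of scenarios,* Min–Max Spanning Tree *and* Min–Max Regret Spanning Tree *have an fptas.*

**Proof.** *Decomposition of the regret.* Fix a scenario $s$ and number the edges so that their costs satisfy $c_1\le\dots\le c_m$. Let $a_1=0$, let $a_j=c_j-c_{j-1}$ for $j\ge2$, and let $A_j=\{j,\dots,m\}$. Every spanning tree $x$ satisfies
$$\mathrm{val}(x,s)=(n-1)c_1+\sum_ja_j\,x(A_j).\tag{2}$$
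Let $x^*$ be the tree obtained by scanning the edges in this order and keeping those that close no cycle. Among the edges $1,\dots,j-1$, it contains a maximal forest, and so it uses at least as many of these edges as $x$ does. Both trees have $n-1$ edges, so $x(A_j)\ge x^*(A_j)$ for all $j$. By (2), $x^*$ is optimal and
$$R(x,s)=\sum_ja_j\,\bigl(x(A_j)-x^*(A_j)\bigr).\tag{3}$$
This is a decomposition, with $b_j=x^*(A_j)$.

*Enumeration.* Let $q=2^{m+1}$ and give edge $i$ the weight $q^{w_i}$, an integer with $O(m(W+1))$ bits. For any $H\subseteq E$, one determinant gives
$$D(H)=\sum_{T\subseteq H}q^{\,w(T)},$$
where $T$ ranges over the spanning trees of $G$ contained in $H$. There are fewer than $q$ trees, so digit $t$ of $D(H)$ in base $q$ counts those with $w(T)=t$.

For each $t$ whose digit in $D(E)$ is non-zero, start from $H=E$ and scan the edges. Delete an edge whenever digit $t$ stays non-zero without it. The final set $H$ contains a tree $T$ with $w(T)=t$. Any edge of $H\setminus T$ would have been deleted when it was scanned, so $H=T$. Altogether this takes $O(m^2(W+1))$ determinants.

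Now apply Corollary 1 with $f_s=\mathrm{val}(\cdot,s)$ and with $f_s=R(\cdot,s)$. □

The proof of (3) does not depend on the signs of the costs. So it also yields the multi-objective result [1, Theorem 4], in which integer costs may be negative provided that every tree has a non-negative value. Indeed, Theorem 1 applied to the regrets gives, for every tree $x$, a tree $y\in F$ such that, for all $s$,
$$\mathrm{val}(y,s)\le\mathrm{val}^*_s+(1+\varepsilon)R(x,s)\le(1+\varepsilon)\,\mathrm{val}(x,s).$$

### 3.3. Min–max (regret) shortest path

Let $G$ be a directed graph with $m$ arcs, possibly with cycles, with origin $1$ and destination $n\ne1$. An undirected edge is replaced by two opposite arcs. We assume that $n$ is reachable from $1$, and we delete the vertices that are not.

**Theorem 3.** *For a constant number of scenarios,* Min–Max Shortest Path *and* Min–Max Regret Shortest Path *have an fptas.*

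**Proof.** Let $X$ consist of the walks from $1$ to $n$ with at most $m$ arcs, where $x_i$ counts the traversals of arc $i$. This set includes all paths from $1$ to $n$. Removing the cycles of a walk gives a path that costs no more in any scenario. Hence the values $\mathrm{val}^*_s$ and both optima are unchanged, and it suffices to find a good walk.

*Decomposition of the regret.* Let $d_s(v)$ be the distance from $1$ to $v$ in scenario $s$. The reduced cost
$$a^s_{uv}=c^s_{uv}+d_s(u)-d_s(v)$$
of an arc $(u,v)$ is a non-negative integer. Along a walk $x\in X$ the distances telescope, so $a^s\cdot x=\mathrm{val}(x,s)-d_s(n)=R(x,s)$. The regret is thus linear with coefficients in $\mathbb N$, and it has the trivial decomposition.

*Enumeration.* Consider the states $(\ell,v,t)$, where $v$ is a vertex, $0\le\ell\le m$ and $0\le t\le mW$. Each arc $(u,v)$ leads from $(\ell,u,t)$ to $(\ell+1,v,t+w_{uv})$. A graph search from $(0,1,0)$ finds one walk to each reachable state $(\ell,n,t)$. Hence it finds a walk for each value of $w\cdot x$ on $X$.

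Corollary 1 applies to both versions. □

### 3.4. Max–min knapsack

Here $X$ consists of the sets of items whose total weight does not exceed a given capacity.

**Theorem 4.** *For a constant number of scenarios,* Max–Min Knapsack *has an fptas.*

**Proof.** The usual dynamic program is an enumeration algorithm. For $0\le i\le m$ and $0\le t\le mW$, it keeps a lightest subset of $\{1,\dots,i\}$ with $w$-value $t$, if there is one. It starts with the empty set for $(0,0)$. For $(i,t)$ it takes the lighter of the available candidates: the set kept for $(i-1,t)$, and the set kept for $(i-1,t-w_i)$ with item $i$ added. A value $t$ is attained in $X$ exactly when a set is kept for $(m,t)$ and fits in the knapsack. Apply Corollary 1 with $f_s=\mathrm{val}(\cdot,s)$. □
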